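# Cover Traffic for Anonymous Reporting: Histograms with Optimal Local and Central Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous randomized reports give a local privacy guarantee that survives a broken shuffler, and a stronger central guarantee when the shuffler works. Erlingsson et al. showed that one histogram protocol provides both. Its error is within logarithmic factors of the central optimum, and its local optimality was left open.

We determine the optimal error under the two constraints together, up to constant factors. For alphabets of size $k\le1/\delta$, we also reach this error, up to an additive $O(\log(1/\delta)/n)$, with an expected $1+\gamma$ short messages per respondent, for any constant $\gamma>0$.

The main tool is a new amplification theorem. For *every* $\varepsilon_\ell$-locally private randomizer on $k$ values, one expected data-independent message per respondent suffices for
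$$\varepsilon_c=O\Big(\sqrt{e^{\varepsilon_\ell}\log k/n}+e^{\varepsilon_\ell}\log(1/\delta)/n\Big).$$
The factor $\sqrt{\log(1/\delta)}$ in amplification by shuffling thus leaves the leading term. Both remaining terms are necessary for cover traffic of this kind.

## I. Introduction

Suppose a transit agency wants to learn where its riders travel. Each phone randomizes its destination and sends the result through an anonymizing service. The agency can then make two promises. If anonymity holds, a rider has almost no influence on what the agency sees. If it fails, the rider's own randomization still limits the damage. This paper asks how much accuracy it costs to make both promises.

### A. Anonymous Histograms, So Far

Let $n$ respondents hold values from an alphabet of size $k$. Write $L=\log(k/\beta)$ and $\Delta=\log(1/\delta)$, where $\beta$ is the permitted failure probability. Erlingsson et al. [1, Theorems III.1 and III.2] show that attribute-fragmented $k$-RAPPOR with local parameter $\varepsilon_\ell\ge1$ has central parameter $\varepsilon_c$ and $\ell_\infty$ error $\alpha$ given by
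$$\varepsilon_c=\Theta\Big(\sqrt{\frac{e^{\varepsilon_\ell}\Delta}{n}}\Big),\qquad \alpha=O\Big(\sqrt{\frac{L}{ne^{\varepsilon_\ell}}}\Big)=O\Big(\frac{\sqrt{L\Delta}}{n\varepsilon_c}\Big).\tag{1}$$
(We quote the exponent of $e^{\varepsilon_\ell}$ from their proof, which applies when $ne^{-\varepsilon_\ell}\gtrsim L+\Delta$.) A trusted curator has error $\Theta(\min\{L,\Delta\}/(n\varepsilon_c))$ [2].

Feldman, McMillan and Talwar [3] extended the first bound in (1) to all local randomizers, and their bound is asymptotically optimal for plain shuffling. Protocols that add fake reports reduce the communication for large alphabets, but keep the error term $\sqrt{L\Delta}/(n\varepsilon_c)$ [4], [5], [6]. The protocols of [7], [8], [9] avoid that term. Their communication grows linearly with $k$, and they are not designed to give a local guarantee.

The table compares the closest results, for constant $\beta$ and $\delta\le1/n$.

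| Protocol | Central part of $n\alpha$ | Expected messages | Local guarantee |
|---|---|---|---|
| Erlingsson et al. [1] | $\sqrt{L\Delta}/\varepsilon_c$ | $1+O(k\Delta/(n\varepsilon_c^2))$ | yes |
| Luo, Wang, Yi [6] | $L+\sqrt{L\Delta}/\varepsilon_c$ | $O(1)$ | none stated |
| Balcer, Cheu [7] | $\Delta/\varepsilon_c^2$ | $O(k)$ | none stated |
| Ghazi et al. [8] | $L/\varepsilon_c$ | $1+O(k\Delta^2/(n\varepsilon_c^2))$ | none stated |
| **Theorem IV.1** | $L/\varepsilon_c+\sqrt{L\Delta/\varepsilon_c}$ | $1+\gamma$ | yes |
| **Theorem V.1** | $\min\{L,\Delta\}/\varepsilon_c$ | $1+ke^{-\varepsilon_\ell}+O(k\Delta/(n\varepsilon_c))$ | yes |

### B. Cover Traffic and Rare Bursts

The factor $\sqrt\Delta$ comes from unlikely outcomes in which unusually many, or unusually few, reports support some value. We give each such outcome an innocent explanation. With probability about $\beta/k$ per value, someone sends a *burst* of fake reports that can move the support for that value in either direction. Bursts are too rare to harm accuracy, yet they are likelier than the outcomes they must explain.

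A respondent can only add messages, so lowering the support for one value means adding many reports against it. To hide these, the total volume of traffic must itself be uncertain. This is where $\Delta$ enters, and it contributes only a $1/n$ term.

Several ingredients come from earlier work. Hiding reports among data-independent ones follows [10], [4], [5], [6]. Splitting a report distribution into a copy of the target's and a remainder follows [3]. Negative binomial noise is from [8]. Repairing a bad tail with a low-probability alternative behavior is used for pure privacy in [9]. Our contribution is the burst construction and its analysis for an arbitrary randomizer.

### C. Summary of Contributions

- **§III** We prove the amplification theorem for arbitrary randomizers.
- **§IV** We improve (1), and the bound of [6], using short messages whose expected number is close to one. We also show that the amplification theorem is tight.
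- **§V** We determine the optimal joint tradeoff: it is the sum of the separate local and central optima, up to a constant. For large alphabets, we reduce the communication's dependence on $k$ to $k^{1/\tau}$, for any constant $\tau$.

## II. Definitions and Assumptions

Logarithms are natural, and report alphabets are finite. Throughout, $n,k\ge2$, $\beta,\delta\in(0,1/2]$ and $\varepsilon_c\in(0,1]$. Implied constants are absolute.

### A. Local Privacy and Absent Respondents

Each respondent holds a value in $[k]\cup\{\bot\}$, where $\bot$ stands for absent data. We identify $\mathcal R(x)$ with its distribution. Thus $\mathcal R(\bot)$ is the reference distribution of [1].

**Definition II.1 (Removal LDP [1]).** A randomizer is $\varepsilon_\ell$-LDP if $e^{-\varepsilon_\ell}\mathcal R(\bot)\le\mathcal R(x)\le e^{\varepsilon_\ell}\mathcal R(\bot)$ for every $x$. A protocol is $\varepsilon_\ell$-LDP if this holds jointly for everything a respondent sends.

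Let $c_j$ count the respondents holding $j$. A protocol has *error* $\alpha$ if, on every dataset, $\max_j|\hat c_j-c_j|\le n\alpha$ with probability at least $1-\beta$. Datasets may contain $\bot$, and our lower bounds use this convention. The error bound (1) also holds under it.

### B. Anonymity and Attack Model

Protocols have one round. The analyzer sees the multiset of all messages.

**Definition II.2 (Removal central DP).** A protocol is $(\varepsilon_c,\delta)$-central DP if the laws $P,P'$ of this multiset satisfy $P(E)\le e^{\varepsilon_c}P'(E)+\delta$ for every event $E$, whenever one entry changes to or from $\bot$.

Replacement guarantees follow with parameters $(2\varepsilon_c,(1+e^{\varepsilon_c})\delta)$. Our protocols stay private when only the messages of any $n/2$ or more honest respondents are shuffled. Our lower bounds do not require this robustness.

**Cover:** A *cover* is a collection of extra messages, independent of all inputs and true reports. It is *$\beta$-neutral* if it has the following property on an event of probability at least $1-\beta$: given that event and the number of cover messages, they are independent samples from $\mathcal R(\bot)$. On that event, the cover simply pads the dataset with absent respondents.

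### C. Negative Binomial Noise

For $a,\eta>0$, the distribution $\mathrm{NB}(a,\eta)$ gives each integer $m\ge0$ probability $\binom{m+a-1}{m}(1-e^{-\eta})^ae^{-\eta m}$. Its mean is at most $a/\eta$, and the parameter $a$ adds under independent sums. Put $\mathrm{Geo}(\eta)=\mathrm{NB}(1,\eta)$. The *mass* of a nonnegative function is the sum of its values.

**Lemma II.3.** Let $\eta\le1/10$, let $r\ge1$ be an integer, and let $f$ be the mass function of $\mathrm{NB}(r+1,\eta)$.

1. $f(m-1)\le e^\eta f(m)$ for all $m$, and the same holds for $\mathrm{Geo}(\eta)$. Also $f(m)\le e^{3\eta}f(m-1)$ for $m\ge r/(4\eta)$.
2. $\Pr[\mathrm{NB}(r,\eta)<r/(2\eta)]\le e^{-r/10}$, and $\Pr[\mathrm{NB}(r,\eta)>2(r+t)/\eta]\le e^{-t}$ for $t\ge0$.
3. $f(m)\le e^{3\eta}f(m-1)+\mathcal E(m)$ for all $m$, for some $\mathcal E\ge0$ of mass at most $\eta e^{-r/10}$.

## III. Amplification via Cover Traffic

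Let $\mathcal R$ be any $\varepsilon_\ell$-LDP randomizer, with $\varepsilon_\ell>0$. Define
$$p=\frac1{1+e^{\varepsilon_\ell}},\qquad Q_j=\frac{\mathcal R(j)-e^{-\varepsilon_\ell}\mathcal R(\bot)}{1-e^{-\varepsilon_\ell}},\qquad \bar Q_j=\frac{\mathcal R(\bot)-pQ_j}{1-p}.$$
Definition II.1 gives $0\le Q_j\le\mathcal R(\bot)/p$, so $Q_j$ and $\bar Q_j$ are probability distributions. A sample from $Q_j$ is evidence for the value $j$, and a sample from $\bar Q_j$ is evidence against it.

> **Algorithm 1: Reporting with cover traffic.**
>
> **Require:** Respondent data $x$; parameters $\varepsilon\in(0,1]$, $\delta$, $\beta$, $n$.
>
> Set $\theta=\varepsilon/120$, $\eta=p\theta$, $w=\beta/(8k)$ and $r=\lceil10\log(14/\delta)+2\theta^{-1}\log(e/w)\rceil$.
>
> 1. **Report:** send one sample from $\mathcal R(x)$.
> 2. **Padding:** send $\mathrm{NB}(2(r+1)/n,\eta)$ samples from $\mathcal R(\bot)$.
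> 3. **Bursts:** for each $j\in[k]$, send $\mathrm{Poisson}(2w/n)$ bursts. A burst consists of $\mathrm{Geo}(\theta)$ samples from $Q_j$ and $\mathrm{Geo}(\eta)$ samples from $\bar Q_j$.
>
> All draws are independent. Each sample is a separate, unlabeled message.

Informally, earlier analyses need a crowd of order $e^{\varepsilon_\ell}\Delta/\varepsilon^2$, whereas here $\Delta$ is divided only by $\varepsilon$. Proofs are in Appendix B.

**Theorem III.1 (Privacy guarantee).** Algorithm 1 is $\varepsilon_\ell$-LDP and $((1-e^{-\varepsilon_\ell})\varepsilon,\delta)$-central DP. Its cover is $\beta/4$-neutral, and its expected size over all respondents is
$$O\big(e^{\varepsilon_\ell}(L/\varepsilon^2+\Delta/\varepsilon)\big).$$

**Corollary III.2 (Amplification).** There is an absolute constant $C$ with the following property. Put
$$\xi=\sqrt{\frac{e^{\varepsilon_\ell}\log(k/\beta)}{n}}+\frac{e^{\varepsilon_\ell}\log(1/\delta)}{n},$$
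and suppose $\xi\le1/C$. Then every $\varepsilon_\ell$-LDP randomizer on $[k]$ has a $\beta$-neutral cover, with at most one expected message per respondent, that gives $(C(1-e^{-\varepsilon_\ell})\xi,\delta)$-central DP.

For fixed $k$, $\varepsilon_\ell$ and $\beta$, this gives $\varepsilon_c=O(n^{-1/2})$ even at $\delta=e^{-\sqrt n}$. The bounds of [1], [3] give $O(n^{-1/4})$ there.

## IV. Histograms via Hashed Reports

We apply Algorithm 1 to a standard local-hashing randomizer (cf. [11], [12]).

Let $B\ge2$ be a power of two. The randomizer $\mathcal R_B$ draws $h$ from a pairwise independent family of maps $[k]\to[B]$ and sends $(h,y)$, using $O(\log(kB))$ bits. On input $x\in[k]$, it takes $y=h(x)$ with probability $1-1/B$, and otherwise takes $y$ uniformly. On input $\bot$, it always takes $y$ uniformly. The likelihood ratios are $1/B$ and $B-1+1/B$, so $\mathcal R_B$ is $(\log B)$-LDP.

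A message *matches* $j$ if $h(j)=y$. Summing over all messages, the analyzer computes
$$\hat c_j=(1-1/B)^{-2}\sum_{(h,y)}\big(\mathbf 1[h(j)=y]-1/B\big).\tag{2}$$

**Theorem IV.1 (Utility/privacy tradeoff).** Let $\varepsilon_\ell\ge1$ and $\gamma\in(0,1]$. Suppose $\gamma n\ge C(L/\varepsilon_c^2+\Delta/\varepsilon_c)$ for a sufficiently large absolute constant $C$. There is a private-coin protocol that is both $\varepsilon_\ell$-LDP and $(\varepsilon_c,\delta)$-central DP, with error
$$\alpha=O\left(\sqrt{\frac{L}{ne^{\varepsilon_\ell}}}+\frac1{n\sqrt\gamma}\Big(\frac{L}{\varepsilon_c}+\sqrt{\frac{L\Delta}{\varepsilon_c}}\Big)\right).$$
Each respondent sends at most $1+\gamma$ messages in expectation, each of $O(\log(kn))$ bits. In particular, for constant $\gamma$,
$$\alpha=O\left(\sqrt{\frac{\log(k/\beta)}{ne^{\varepsilon_\ell}}}+\frac{\log(k/\beta)}{n\varepsilon_c}+\frac{\log(1/\delta)}{n}\right).$$

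For $L\le\Delta$ and constant $\gamma$, the central part improves on [1] and [6] by a factor of order $\min\{\sqrt{\Delta/L},\,\varepsilon_c^{-1/2}\}$. Section V shows that the first two terms of the last bound are necessary for every protocol when $k\le1/\delta$.

The same randomizer shows that Corollary III.2 is tight.

**Theorem IV.2 (Tightness of amplification).** Let $B=e^{\varepsilon_\ell}\ge8$ be a power of two. Let $k\le1/\delta$, $\delta\le\varepsilon_c^2/100$, and $n\ge CB\log k$ for a sufficiently large absolute constant $C$. Suppose a $1/100$-neutral cover of expected total size at most $n$ makes $\mathcal R_B$ satisfy $(\varepsilon_c,\delta)$-central DP. Then
$$\varepsilon_c=\Omega\Big(\sqrt{e^{\varepsilon_\ell}\log k/n}+e^{\varepsilon_\ell}\log(1/\delta)/n\Big).$$

Both proofs are in Appendix C.

## V. The Optimal Tradeoff via Attribute Fragmenting

With more communication we can remove the additive term and also handle $k>1/\delta$. The protocol combines known components: the one-hot reports of [1], the cancelling message pairs of [8], and one-sided noise as in [7]. Assume $\varepsilon_\ell\ge1$ in this section.

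> **Algorithm 2: Attribute fragmenting with signed cover.**
>
> **Require:** Respondent data $x$; parameters $\varepsilon_\ell$, $\varepsilon_c$, $\delta$, $n$.
>
> Set $p=1/(1+e^{\varepsilon_\ell})$, $\theta=\varepsilon_c/10$ and $r=\lceil10\Delta\rceil$. Independently for each $j\in[k]$:
>
> 1. Let $b$ be the bit $\mathbf 1[x=j]$, flipped with probability $p$.
> 2. Draw $F\sim\mathrm{NB}(2(r+1)/n,\theta)$.
> 3. If $k\le n/\delta$, draw $Z_+,Z_-\sim\mathrm{NB}(2/n,\theta)$. Otherwise, set $Z_+=0$ and draw $Z_-\sim\mathrm{NB}(2(r+1)/n,\theta)$.
> 4. Send $b+Z_++F$ copies of $(j,+)$ and $Z_-+F$ copies of $(j,-)$.

Let $D_j$ be the number of messages $(j,+)$ minus the number of messages $(j,-)$. The estimate $\hat c_j$ is $(D_j-np)/(1-2p)$, clipped to $[0,n]$.

The local cost is the positive solution $U=U(n,L)$ of $U\log(1+Ue^{\varepsilon_\ell}/n)=L$. It increases in both arguments and satisfies $U(an,aL)=aU(n,L)$. Treating the cases $L\le ne^{-\varepsilon_\ell}$ and $L>ne^{-\varepsilon_\ell}$ separately gives
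$$U(n,L)=\Theta\Big(\sqrt{ne^{-\varepsilon_\ell}L}+\frac{L}{\log(e+e^{\varepsilon_\ell}L/n)}\Big).$$

**Theorem V.1 (Utility/privacy tradeoff).** Algorithm 2 is $\varepsilon_\ell$-LDP and $(\varepsilon_c,\delta)$-central DP, with
$$n\alpha=O\Big(U(n,L)+\frac{\log(\min\{k,n/\delta\}/\beta)}{\varepsilon_c}\Big).$$
It sends at most $1+ke^{-\varepsilon_\ell}+O(k\Delta/(n\varepsilon_c))$ expected messages per respondent.

**Theorem V.2 (Optimal joint tradeoff).** Let $\beta=1/10$ and $\delta\le\min\{1/n,\varepsilon_c^2/100\}$. The least error of any protocol that is both $\varepsilon_\ell$-LDP and $(\varepsilon_c,\delta)$-central DP is $\Theta(\min\{1,\alpha^*\})$, where
$$\alpha^*=\sqrt{\frac{\log k}{ne^{\varepsilon_\ell}}}+\frac{\log k}{n\log(e+e^{\varepsilon_\ell}\log k/n)}+\frac{\min\{\log k,\log(1/\delta)\}}{n\varepsilon_c}.$$
The lower bound allows public randomness and unlimited communication.

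The central lower bound is the usual packing argument [2]. The local one is related to the bounds of Canonne and Gentle [13] for replacement LDP.

**Large alphabets:** Communication need not be linear in $k$. We split each value into pieces and label them with a hash, as in locally private heavy-hitter protocols [14].

**Theorem V.3 (Large alphabets).** Assume the conditions of Theorem V.2, and let $\tau$ be an integer with $1\le\tau\le\min\{n,\log k/\log n\}$. There is a public-coin protocol with both privacy guarantees and
$$n\alpha=O\big(U(n,\log k)+\min\{\log k,\tau\Delta\}/\varepsilon_c\big).$$
It sends $O(n^2k^{1/\tau}\Delta/\varepsilon_c)$ expected messages per respondent.

This error is optimal for constant $\tau$, and for every admissible $\tau$ when $k\le1/\delta$. Proofs are in Appendix D.

## VI. Conclusions

For histograms, local and central privacy together cost no more than the costlier of the two, up to a constant. Cover traffic comes close to this optimum with about one short message per respondent, and it strengthens amplification for every local randomizer on a finite domain.

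Some limits remain. We have not optimized constants or run experiments. The cover must be calibrated to $n$. Its size is small only in expectation, since a few respondents send batches of order $e^{\varepsilon_\ell}/\varepsilon$; because the cover is independent of the data, the shuffler could generate it instead. For constant $\varepsilon_c$, Theorem IV.1 only matches the central error of [6]. We leave open whether $\alpha^*$ can be reached with polylogarithmic communication in every regime.

## Appendix

### A. Missing Details from Section II

*Proof of Lemma II.3.* Part 1 follows from $f(m)/f(m-1)=(1+r/m)e^{-\eta}$ for $m\ge1$. The geometric case is $r=0$.

For part 2, write $\mathrm{Geo}(\eta)=\lfloor X/\eta\rfloor$ with $X$ a standard exponential. Then $\mathrm{NB}(r,\eta)$ lies between $Y/\eta-r$ and $Y/\eta$, where $Y$ is a sum of $r$ independent standard exponentials. Chernoff bounds give
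$$\Pr[Y\le0.6r]\le(0.6e^{0.4})^r\le e^{-r/10},\qquad\Pr[Y>2(r+t)]\le2^re^{-r-t}\le e^{-t}.$$
Since $1/2+\eta\le0.6$, both claims follow.

For part 3, let $f'$ be the mass function of $\mathrm{NB}(r,\eta)$. Since $f$ is the convolution of $f'$ with $\mathrm{Geo}(\eta)$,
$$f(m)=(1-e^{-\eta})f'(m)+e^{-\eta}f(m-1)\le\eta f'(m)+f(m-1).$$
Take $\mathcal E(m)=\eta f'(m)\mathbf 1[m<r/(4\eta)]$ and apply parts 1 and 2. ∎

### B. Missing Details from Section III

The privacy proof reduces to counting two types of messages, so we treat that problem first.

For a function $A$ on $\mathbb Z^2$, define
$$S_1A(v)=A(v_1-1,v_2),\qquad S_2A(v)=A(v_1,v_2-1),\qquad S_0=pS_1+(1-p)S_2.$$
These operators add one message of type 1, of type 2, or of random type. They preserve mass and pointwise inequalities, and they commute with convolution.

Let $f$ be the mass function of $\mathrm{NB}(r+1,\eta)$, and let $b_m$ be that of $\mathrm{Bin}(m,p)$. We use three laws on $\mathbb Z^2$:

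- The padding has law $G(z,m-z)=f(m)b_m(z)$.
- One burst has the law $\Gamma$ of an independent pair $(\mathrm{Geo}(\theta),\mathrm{Geo}(\eta))$.
- The cover has law $W=\sum_{i\ge0}\pi_i\,G*\Gamma^{*i}$, where $\pi_i=e^{-w}w^i/i!$.

**Lemma A.1.** Let $0<p\le1/2$, $0<\theta\le1/120$, $\eta=p\theta$ and $0<w\le1$. Let $r\ge2\theta^{-1}\log(e/w)$ be an integer. Then
$$|S_1W-S_0W|\le60\theta\,S_0W+\mathcal E$$
pointwise, for some $\mathcal E\ge0$ of mass at most $7e^{-r/10}$.

*Proof.* For a point $v=(z,m-z)$ with nonnegative coordinates, write $\mu=pm$ and $d=|z-\mu|$. For $m\ge1$, the identities $b_m(z)=pb_{m-1}(z-1)+(1-p)b_{m-1}(z)$ and $b_{m-1}(z-1)=b_m(z)z/\mu$ give
$$S_0G(v)=f(m-1)b_m(z),\qquad|S_1G(v)-S_0G(v)|=\frac d\mu\,S_0G(v).\tag{3}$$
At $m=0$, both $S_0G$ and $S_1G$ vanish.

**Step 1: One burst hides a report.** Put $H=G*\Gamma$. Lemma II.3(1), applied to the two coordinates of $\Gamma$, gives $S_1H\le e^\theta H$ and $S_2H\le e^\eta H$. Multiplying Lemma II.3(3) by $b_m(z)$ and convolving with $\Gamma$ gives
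$$H\le e^{3\eta}S_0H+\mathcal E_1,\tag{4}$$
where $\mathcal E_1\ge0$ has mass at most $\eta e^{-r/10}$. Therefore
$$S_1H-S_0H\le(e^{\theta+3\eta}-1)S_0H+e^\theta\mathcal E_1.$$
In the other direction, the definition of $S_0$ gives
$$p(S_0H-S_1H)=(1-p)(S_2H-S_0H)\le(e^{4\eta}-1)S_0H+e^\eta\mathcal E_1.$$
Since $\eta=p\theta$, these two bounds imply
$$|S_1H-S_0H|\le5\theta\,S_0H+(2/p)\mathcal E_1.\tag{5}$$
The last term has mass at most $2\theta e^{-r/10}$. By convolution, the same kind of bound holds for every $G*\Gamma^{*i}$ with $i\ge1$.

**Step 2: Extreme outcomes have small mass.** Call $v$ *good* if $m\ge r/(2\eta)$ and $d\le\mu/6$. The first condition implies
$$\mu\ge\frac r{2\theta}\ge60r,\qquad\theta^2\mu\ge\log(e/w)\ge1.\tag{6}$$

Under either $S_0G$ or $S_1G$, the first condition fails with probability at most $e^{-r/10}$, by Lemma II.3(2). Given $m$, under either law $z$ can be coupled to lie within 1 of a $\mathrm{Bin}(m,p)$ variable. By (6), $\mu/6-1\ge\mu/7$. So when the first condition holds, the second fails with probability at most $2e^{-\mu/147}\le2e^{-r/10}$.

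Let $\mathcal E_2$ be $S_0G+S_1G$ restricted to points that are not good. Its mass is at most $6e^{-r/10}$.

**Step 3: Bursts explain the remaining deviations.** We claim that every good $v$ with $d>60\theta\mu$ satisfies
$$|S_1G(v)-S_0G(v)|\le\theta w\,H(v).\tag{7}$$

We first bound the left side. With KL denoting binary relative entropy, we use the standard estimates
$$b_m(z)\le\sqrt{\frac m{2\pi z(m-z)}}\;e^{-m\,\mathrm{KL}(z/m\|p)},\qquad\mathrm{KL}(a\|p)\ge\frac{(a-p)^2}{2\max\{a,p\}}.$$
At a good point, $5\mu/6\le z\le7\mu/6$ and $m-z\ge5m/12$. Hence $b_m(z)\le\mu^{-1/2}e^{-d^2/(3\mu)}$, and (3) gives
$$|S_1G(v)-S_0G(v)|\le f(m-1)\,d\,\mu^{-3/2}e^{-d^2/(3\mu)}.\tag{8}$$

Next we bound $H(v)$ from below, keeping only bursts whose total size $s$ lies in $[2d/p,3d/p]$. By (6), $d>60/\theta$, so this interval contains at least $d/(2p)$ integers. Fix such an $s$.

Since $s\le m/2$, we have $m-s\ge r/(4\eta)$. Lemma II.3(1) then gives
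$$f(m-s)\ge e^{-3\eta s}f(m-1).$$

Given $m-s$ padding messages, the number $Z$ of type 1 has mean $\mu-ps$ and variance at most $\mu$. By (6), $d^2\ge4\mu$. Chebyshev's inequality gives $|Z-(\mu-ps)|\le d$ with probability at least $3/4$.

On that event, $J=z-Z$ lies in $[ps-2d,\,ps+2d]\subseteq[0,2ps]\subseteq[0,s]$. So $(J,s-J)$ is a possible burst, and it brings the total to $v$. Its probability is
$$\Gamma(J,s-J)\ge\frac{\theta\eta}4e^{-\theta J-\eta s}\ge\frac{\theta\eta}4e^{-3\eta s}.$$
Summing over $s$ and using $6\eta s\le18\theta d$,
$$H(v)\ge\frac d{2p}\cdot\frac34\cdot\frac{\theta\eta}4\,f(m-1)e^{-18\theta d}=\frac3{32}\,\theta^2d\,f(m-1)e^{-18\theta d}.\tag{9}$$

Finally, $d>60\theta\mu$ gives $d^2/(3\mu)-18\theta d\ge2\theta d\ge120\theta^2\mu$. Combining (8), (9) and (6),
$$\frac{|S_1G(v)-S_0G(v)|}{\theta H(v)}\le\frac{32}3(\theta^2\mu)^{-3/2}e^{-120\theta^2\mu}\le11(w/e)^{120}\le w.$$
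This proves (7).

**Step 4: Summing the components.** At good points with $d\le60\theta\mu$ we use (3) directly. Together with Steps 2 and 3 and with (4), this gives
$$|S_1G-S_0G|\le60\theta\,S_0G+2\theta w\,S_0H+\theta\mathcal E_1+\mathcal E_2$$
everywhere. Multiply by $\pi_0$, and add $\pi_i$ times the bound from Step 1 for each $i\ge1$.

Since $\pi_0w=\pi_1$, the coefficient of $\pi_1S_0H$ is $7\theta$. Every other component has coefficient at most $60\theta$. The error terms have total mass at most $(6+\theta\eta+2\theta)e^{-r/10}\le7e^{-r/10}$. ∎

*Proof of Theorem III.1.* A respondent's cover is independent of the input, so the local guarantee is that of $\mathcal R$.

The total number of bursts is Poisson with mean $2kw=\beta/4$. When it is zero, the cover consists only of padding, which proves neutrality. The expected cover size is at most
$$\frac{2(r+1)}\eta+2kw\Big(\frac1\theta+\frac1\eta\Big)=O\big(e^{\varepsilon_\ell}(L/\varepsilon^2+\Delta/\varepsilon)\big).$$

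For central privacy, suppose a target respondent holds either $x$ or $\bot$. At least $n/2$ respondents are honest. By additivity of the negative binomial and Poisson parameters, we can split off from their cover $\mathrm{NB}(r+1,\eta)$ padding messages and $\mathrm{Poisson}(w)$ bursts for $x$. All remaining messages, other than the target's report, are independent of these and have the same law under both inputs. Adding them is post-processing.

Call a sample from $Q_x$ type 1 and a sample from $\bar Q_x$ type 2. With $q=1-e^{-\varepsilon_\ell}$,
$$\mathcal R(\bot)=pQ_x+(1-p)\bar Q_x,\qquad\mathcal R(x)=qQ_x+(1-q)\mathcal R(\bot).$$
The view is therefore a randomized function of the two type counts, and that function is the same under both inputs. The counts have law $S_0W$ under $\bot$, and $qS_1W+(1-q)S_0W$ under $x$.

Put $\varepsilon'=q\varepsilon$. We have $60\theta=\varepsilon/2$ and $7e^{-r/10}\le\delta/2$. So for every event $E$ of the view, Lemma A.1 gives
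$$|P_x(E)-P_\bot(E)|\le\tfrac{\varepsilon'}2P_\bot(E)+\tfrac\delta2.$$
Both privacy inequalities follow, because $(1-\varepsilon'/2)^{-1}\le\min\{2,e^{\varepsilon'}\}$. ∎

*Proof of Corollary III.2.* Apply Theorem III.1 with $\varepsilon=C\xi$. The expected cover size is $O(n/C^2+n/C)$, which is at most $n$ for large $C$. ∎

### C. Missing Details from Section IV

Suppose the cover consists of $N$ independent samples from $\mathcal R_B(\bot)$. A report of the value $j$ matches $j$ with probability $1-1/B+1/B^2$. Every other message matches $j$ with probability $1/B$.

So (2) is unbiased, and its indicators are independent with variance at most $1/B$ each. Bernstein's inequality and a union bound give, with probability at least $1-\beta/2$,
$$\max_j|\hat c_j-c_j|=O\Big(\sqrt{(n+N)L/B}+L\Big).\tag{10}$$

*Proof of Theorem IV.1.* Put $V=L/\varepsilon_c^2+\Delta/\varepsilon_c$. Run Algorithm 1 on $\mathcal R_B$, with local parameter $\log B$ and $\varepsilon=\varepsilon_c$. By Theorem III.1, the expected cover size is at most $C_0BV$ for an absolute constant $C_0$.

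Let $B$ be the largest power of two not exceeding $\min\{e^{\varepsilon_\ell},\gamma n/(C_0V)\}$. If $C\ge2C_0$, then $B\ge2$. The privacy and communication claims follow.

Except with probability $\beta/4$, there are no bursts. The total padding is $N\sim\mathrm{NB}(2(r+1),\eta)$, independently of the bursts. By Lemma II.3(2), $N=O(BV)$ except with probability $\beta/4$. Also $n/B=O(ne^{-\varepsilon_\ell}+V/\gamma)$ and $L\le\sqrt{LV}$. Now (10) gives
$$n\alpha=O\Big(\sqrt{ne^{-\varepsilon_\ell}L}+\sqrt{LV/\gamma}\Big),$$
which is the first bound. The second follows from $2\sqrt{L\Delta/\varepsilon_c}\le L/\varepsilon_c+\Delta$. ∎

The lower bounds share one test. Take a protocol with error $\alpha$ at $\beta=1/10$, and put $T=n\alpha$. Let $E_j$ be the event that $\hat c_j$ is the only estimate exceeding $T$.

These events are disjoint, and each is a failure on the all-$\bot$ dataset. So some $x$ satisfies
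$$\Pr_{\text{all }\bot}[E_x]\le\frac1{10k}.\tag{11}$$
On any dataset with more than $2T$ copies of $x$ and $\bot$ elsewhere, $\Pr[E_x]\ge0.9$.

**Lemma A.2 (Packing; cf. [2]).** Suppose the protocol is $(\varepsilon_c,\delta)$-central DP with $\delta\le\varepsilon_c^2/100$. Then either $T\ge n/2$ or
$$T\ge\frac14+\frac{\min\{\log k,\Delta\}}{4\varepsilon_c}.$$

*Proof.* Suppose $T<n/2$, and put $t=\lfloor2T\rfloor+1\le n$. Group privacy and (11) give
$$0.9\le e^{t\varepsilon_c}\Big(\frac1{10k}+\frac\delta{\varepsilon_c}\Big)\le\frac{e^{t\varepsilon_c}}{10}\Big(\frac1k+\sqrt\delta\Big).$$
Hence $t\varepsilon_c\ge\log4.5+\min\{\log k,\Delta/2\}$. The claim follows from $\log4.5>3/2$, $\varepsilon_c\le1$ and $2T\ge t-1$. ∎

*Proof of Theorem IV.2.* **First term:** With probability at least $0.98$, the cover is neutral and has at most $100n$ messages. By (10), estimator (2) then achieves $T=O(\sqrt{n\log k/B})$ with overall probability at least $0.9$. For large $C$, this is less than $n/2$. Lemma A.2 and $k\le1/\delta$ give $\varepsilon_c=\Omega(\sqrt{B\log k/n})$.

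**Second term:** Let everyone except the target hold $\bot$. Let $Z$ count the messages that match the value 1, excluding the target's report. Write $\Phi(z)=\Pr[Z\le z]$ and $\phi(z)=\Pr[Z=z]$.

The expectation of $Z$ restricted to the neutral event is at most $2n/B$. By Markov's inequality, $\Phi(\lfloor8n/B\rfloor)\ge0.99-1/4\ge1/2$.

The target's report is independent of $Z$. It fails to match 1 with probability at least $7/8$ on input $\bot$, and at most $1/8$ on input 1. Applying privacy to the event that at most $z$ messages match 1 gives
$$\Phi(z-1)+\tfrac78\phi(z)\le e^{\varepsilon_c}\big(\Phi(z-1)+\tfrac18\phi(z)\big)+\delta.$$
Since $\varepsilon_c\le1$, this implies $\phi(z)\le4\varepsilon_c\Phi(z-1)+2\delta$. Starting from $\Phi(-1)=0$, we obtain
$$\Phi(z)\le\frac\delta{2\varepsilon_c}e^{4\varepsilon_c(z+1)}.$$
Take $z=\lfloor8n/B\rfloor$, so that $z+1\le9n/B$. Then $36\varepsilon_cn/B\ge\log(\varepsilon_c/\delta)\ge\Delta/2$. ∎

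### D. Missing Details from Section V

*Proof of Theorem V.1.* **Privacy guarantee:** Changing $x$ to $\bot$ affects only the randomized bit for attribute $x$. This gives $\varepsilon_\ell$-LDP. Since attributes are independent, central privacy needs checking only for that attribute.

By post-processing, it suffices to keep half of the total noise parameters. Let $W$ now be the law of $(Z_++F,\,Z_-+F)$, with $F\sim\mathrm{NB}(r+1,\theta)$. In the first case of the algorithm, $Z_\pm\sim\mathrm{Geo}(\theta)$. In the second, $Z_+=0$ and $Z_-\sim\mathrm{NB}(r+1,\theta)$.

Lemma II.3, applied to $Z_-$ and to $F$, gives
$$S_2W\le e^\theta W,\qquad S_1S_2W\le e^\theta W,\qquad W\le e^{3\theta}S_1S_2W+\mathcal E,$$
where $\mathcal E$ has mass at most $\delta$. Hence $W\le e^{4\theta}S_1W+\mathcal E$.

For the reverse inequality, in the first case $Z_+$ gives $S_1W\le e^\theta W$. In the second case, $Z_-$ gives $W\le e^{3\theta}S_2W+\mathcal E'$, with $\mathcal E'$ of mass at most $\delta$. Applying $S_1$ yields $S_1W\le e^{4\theta}W+S_1\mathcal E'$.

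Thus $W$ and $S_1W$ are $(\varepsilon_c,\delta)$-indistinguishable. So are any two mixtures of them, which covers the target's randomized bit.

**Utility guarantee:** For each attribute, the sum of randomized bits has variance at most $ne^{-\varepsilon_\ell}$. By Bennett's inequality, it deviates from its mean by more than $t$ with probability at most
$$2\exp\big(-\tfrac t2\log(1+te^{\varepsilon_\ell}/n)\big).$$
Taking $t=2U(n,\log(4k/\beta))=O(U(n,L))$ controls all attributes, except with probability $\beta/2$. The rescaling factor $1/(1-2p)$ is at most 3.

If $k\le n/\delta$, Lemma II.3(2) bounds all $2k$ totals of $Z_\pm$ by $O(L/\varepsilon_c)$, except with probability $\beta/2$.

Otherwise, the cover can only lower an estimate. Because of clipping, this causes no additional error when $c_j=0$. At most $n$ attributes have $c_j>0$. Their totals of $Z_-$ are all $O(\log(n/(\beta\delta))/\varepsilon_c)$, except with probability $\beta/2$.

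The message bound follows by taking expectations. ∎

*Proof of Theorem V.2.* Since $\delta\le1/n$, Theorem V.1 gives the upper bound. Lemma A.2 gives the last term of the lower bound, and also shows $T\ge1/4$. It remains to prove $T=\Omega(\min\{n,U(n,\log k)\})$.

Put $u=4T+40\le164T$ and $t=u/n$. If $t>1/2$, we are done. Otherwise, let each respondent independently hold the value $x$ from (11) with probability $t$, and $\bot$ otherwise.

More than $u/2>2T$ respondents hold $x$, except with probability $e^{-u/8}<0.01$. So $E_x$ has probability at least $0.8$. By data processing, the relative entropy between the transcript of this experiment and the all-$\bot$ transcript is at least
$$0.8\log(10k)-\log2\ge0.8\log k.$$

For an upper bound, fix any public randomness, and let $\mathcal R$ denote one respondent's entire output. With $a=e^{-\varepsilon_\ell}$, local privacy gives $\mathcal R(\bot)=a\mathcal R(x)+(1-a)\mathcal R'$ for some distribution $\mathcal R'$. In the experiment, the weight of $\mathcal R(x)$ rises to $a'=a+t(1-a)$. That respondent therefore contributes at most
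$$\mathrm{KL}(a'\|a)+\mathrm{KL}(a\|a')=t(1-a)\log\Big(1+\frac t{a(1-t)}\Big)\le t\log(1+2te^{\varepsilon_\ell}).$$
Summing over respondents gives $u\log(1+2ue^{\varepsilon_\ell}/n)\ge0.8\log k$. Hence $2u\ge U(n,\log k)$. ∎

*Proof of Theorem V.3.* **Protocol:** Write each value as $\tau$ digits in base $\lceil k^{1/\tau}\rceil$. Publicly draw a pairwise independent hash $g$ whose range has size between $50n^2$ and $100n^2$. Also publicly partition the respondents at random into $\tau$ nearly equal groups. Each group has between $n/(2\tau)$ and $2n/\tau$ members.

A member of group $i$ holding $x$ uses the pair $(g(x),\ i\text{-th digit of }x)$ as input to the $i$-th instance of Algorithm 2. The input $\bot$ stays $\bot$. Only that group supplies the instance's randomized bits, and the estimator subtracts $p$ times the group size. All $n$ respondents supply the cover for every instance.

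Each input affects one instance, so both privacy guarantees carry over. Each instance has $O(n^2k^{1/\tau})$ attributes, which gives the message bound.

**Error of each instance:** Apply the proof of Theorem V.1 with failure probability $1/(100\tau)$. We have $\tau\le n$, $\log n\le(\log k)/\tau$ and $\delta\le1/n$. By the scaling property of $U$, with probability at least $0.99$ all instances have count error at most
$$T_0=O\Big(\frac{U(n,\log k)}\tau+\frac{\min\{(\log k)/\tau,\ \Delta\}}{\varepsilon_c}\Big).$$
With probability at least $0.99$, $g$ is also injective on the values present.

**Decoding:** Call a pair *visible* if its estimate exceeds $T_0$. For each hash value with exactly one visible pair in every group, the analyzer assembles the digits and reports the sum of the $\tau$ estimates. All other values receive estimate zero.

A visible pair has a positive true count. So every reported value is present in the data, and its error is at most $\tau T_0$.

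An unreported value has at most $2T_0$ holders in some group. By the Chernoff bound for sampling without replacement, with probability at least $0.99$, every value of count $c\ge16\tau\log(100n\tau)$ has at least $c/(4\tau)$ holders in each group. Unreported values therefore have count $O(\tau T_0+\tau\log n)$. Since $\tau\log n\le\min\{\log k,\tau\Delta\}$, the error bound follows. ∎
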